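# A Threshold Proof of the Feasibility Conditions for the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the choice shares observed on a collection of assortments, one would like to know whether a marginal distribution model can produce them. Ruan, Li, Murthy and Natarajan (2022) answered this question for any grouping of alternatives by common marginals, with conditions that can be tested in polynomial time. We give a shorter proof of their theorem, starting from the definition of the model. The equality case of a classical inequality shows that each choice probability is the probability that a utility exceeds a threshold. The conditions then say that the data points of each group lie on the graph of one survival function. The proof needs no convex reformulation, optimality conditions or quantile functions, and it covers choice probabilities equal to zero or one.

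## 1 Introduction

A discrete choice model links the demand observed on different assortments, and a basic question about any such model is which data it can explain. The marginal distribution model (MDM) of Natarajan et al. (2009) fixes the distribution of each random utility and selects the dependence that maximizes the expected utility of the best alternative. In the group marginal distribution model (G-MDM) of Ruan et al. (2022), alternatives in the same group share a noise distribution. The main theorem of that paper characterizes the data that G-MDM can explain by linear equalities and strict inequalities.

The known proof first imports a theorem that converts the model into a concave program. It then works with the optimality conditions of that program. In this work, we show that both steps can be omitted.

**Key Contributions:**

- (1) We prove Theorem 1 of Ruan et al. (2022) for every grouping and every collection of assortments (see Section 3). The only outside result used, beyond elementary probability, is that linear programs can be solved in polynomial time.
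- (2) We construct the marginals by joining all the data points of a group with one polygonal line. The construction has no case distinctions.
- (3) The proof identifies the role of each condition. The strict inequalities express monotonicity of the marginals, and the equalities express strict monotonicity (see Corollary 1).

## 2 Related Work and Preliminaries

The closest work is Ruan et al. (2022) and its revised version, whose Theorem 1 treats the case of one alternative per group. The case of a single group corresponds to the additive perturbed utility model, characterized by Fudenberg et al. (2015). Building a representation by interpolating the data is an idea from this line of work.

The threshold formula in Lemma 1 below is also known. Natarajan et al. (2009) and Mishra et al. (2014) obtain it from the concave program. The inequality and the coupling with which we prove it go back to Lai and Robbins (1976); see Meilijson and Nádas (1979) and Lin et al. (2026) for extensions. We describe the coupling and select the threshold as in Meilijson (2026, Section 3.3). Our contribution is to combine these ingredients into a direct proof of the characterization.

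### 2.1 Preliminaries

Write $\mathcal N=\{1,\dots,n\}$ for the alternatives, and call a nonempty subset of $\mathcal N$ an assortment. Alternative $i$ has utility $\tilde u_i=\nu_i+\tilde\epsilon_i$, where $\nu_i\in\mathbb R$ and $\tilde\epsilon_i$ is random.

**Marginal distribution model.** Fix the law of each $\tilde\epsilon_i$, and let $\Theta$ be the set of joint laws with these marginals. For an assortment $S$, consider

$$
\sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[\max_{i\in S}\tilde u_i\Big]. \tag{1}
$$

The choice probability of $i\in S$ is the probability, under a maximizer of (1), that $i$ has the largest utility in $S$.

**Assumption 1.** Every $\tilde\epsilon_i$ is integrable and has a density, and its distribution function is strictly increasing on its support.

Such a distribution function is continuous and takes each value in $(0,1)$ exactly once. Indeed, the endpoints of a maximal flat piece at such a height would be two support points with the same value.

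**Lemma 1. (Threshold formula).** Let the $\tilde\epsilon_i$ be integrable with continuous distribution functions. Suppose that, for some $\lambda\in[-\infty,\infty)$, the numbers $q_i=\mathbb P(\tilde u_i>\lambda)$, $i\in S$, sum to one. Then (1) is attained, and every maximizer has choice probabilities $(q_i:i\in S)$.

*Proof.* If $\lambda=-\infty$, then $|S|=1$ and the claim is trivial. For finite $\lambda$,

$$
\max_{i\in S}\tilde u_i\ \le\ \lambda+\sum_{i\in S}(\tilde u_i-\lambda)^+. \tag{2}
$$

The right side has the same finite expectation under every $\theta\in\Theta$. Outside the null event that some $\tilde u_i$ equals $\lambda$, equality holds in (2) if and only if exactly one utility in $S$ exceeds $\lambda$.

Some $\theta\in\Theta$ makes this happen almost surely. Pick $J\in S$ with $\mathbb P(J=i)=q_i$. Given $J$, draw the utilities independently from their laws, conditioning $\tilde u_J$ to exceed $\lambda$ and the other utilities in $S$ not to. For $i\in S$, this mixes the parts of the law of $\tilde u_i$ above and below $\lambda$ with their original weights $q_i$ and $1-q_i$. So the marginals are correct, and a part of weight zero is never drawn.

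The maximizers of (1) are therefore exactly the laws in $\Theta$ under which, almost surely, exactly one utility in $S$ exceeds $\lambda$. Under such a law, $i$ is chosen precisely when $\tilde u_i>\lambda$. □

## 3 Group Marginal Distribution Model

The grouping is a given map $g:\mathcal N\to\{1,\dots,K\}$.

**Assumption 2.** All $\tilde\epsilon_i$ with $g(i)=l$ have the same distribution function $F_l$.

We write $H_l=1-F_l$ for the survival function of group $l$, with $H_l(-\infty)=1$.

### 3.1 A direct proof of the characterization of G-MDM

Let $\mathcal S$ be a collection of $m$ assortments, and put $\mathcal I=\{(i,S):i\in S\in\mathcal S\}$. The data $\mathbf p_{\mathcal S}$ consist of a probability vector $(p_{i,S}:i\in S)$ for each $S\in\mathcal S$, with rational entries when running time is discussed. The data are *feasible* if one choice of $\boldsymbol\nu$ and $F_1,\dots,F_K$ yields all these vectors as choice probabilities.

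**Theorem 1. (Feasibility conditions; Ruan et al., 2022).** Under Assumptions 1 and 2, the data $\mathbf p_{\mathcal S}$ are feasible if and only if some $\boldsymbol\lambda\in\mathbb R^m$ and $\boldsymbol\nu\in\mathbb R^n$ satisfy

$$
\lambda_S-\nu_i>\lambda_T-\nu_j\quad\text{whenever }p_{i,S}<p_{j,T}, \tag{3}
$$

$$
\lambda_S-\nu_i=\lambda_T-\nu_j\quad\text{whenever }p_{i,S}=p_{j,T}>0, \tag{4}
$$

for all $(i,S),(j,T)\in\mathcal I$ with $g(i)=g(j)$. Whether such vectors exist can be decided in polynomial time.

*Proof.* Write $z_{i,S}=\lambda_S-\nu_i$. Both directions pass through the equations

$$
p_{i,S}=H_{g(i)}(z_{i,S}),\qquad (i,S)\in\mathcal I. \tag{5}
$$

*Sufficiency.* Suppose (3) and (4) hold, and take $M$ larger than every $|z_{i,S}|$. For each group $l$, plot the points

$$
(-M,1),\qquad (z_{i,S},\,p_{i,S})\ \text{ for all }(i,S)\in\mathcal I\text{ with }g(i)=l,\qquad (M,0).
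$$

By (3), points with the same abscissa coincide, and the heights never increase from left to right. Let $H_l$ be the polygonal line through these points, constant to the left of $-M$ and to the right of $M$. By (4), it can be flat only at heights $0$ and $1$.

Thus $F_l=1-H_l$ is a continuous, piecewise linear distribution function, strictly increasing on its bounded support. It satisfies Assumption 1, and (5) holds by construction. The numbers $\mathbb P(\tilde u_i>\lambda_S)=p_{i,S}$ sum to one over $i\in S$, so by Lemma 1 they are the choice probabilities.

*Necessity.* Take a model that yields the data. For each $S\in\mathcal S$, the function

$$
h_S(t)=\sum_{i\in S}H_{g(i)}(t-\nu_i)
$$

is continuous and nonincreasing, equals $|S|$ at $-\infty$, and tends to $0$ at $+\infty$. Let $\lambda_S$ be the largest $t\in[-\infty,\infty)$ with $h_S(t)\ge1$. Then $h_S(\lambda_S)=1$, so Lemma 1 gives (5). Since each $H_l$ is nonincreasing, (3) follows.

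If $p_{i,S}>0$, then $z_{i,S}$ is the largest solution of $H_{g(i)}(z)=p_{i,S}$. For $p_{i,S}<1$, it is the only solution. For $p_{i,S}=1$, a larger solution $z$ would give $h_S(z+\nu_i)\ge1$, contrary to the choice of $\lambda_S$. So $z_{i,S}$ depends only on $g(i)$ and $p_{i,S}$, which is (4).

Finally, $\lambda_S=-\infty$ is possible only for a singleton $S=\{i\}$, and then $\lambda_S$ enters only $z_{i,S}$. Reset each such $\lambda_S$ to $\nu_i+c$, using one constant $c$ below all the finite $z_{j,T}$. This changes no comparison and makes $\boldsymbol\lambda$ finite.

*Running time.* The system (3)–(4) is finite and homogeneous. By scaling, it is solvable if and only if it is solvable with each strict inequality replaced by $z_{i,S}\ge z_{j,T}+1$. This is a linear feasibility problem with $n+m$ variables, at most $(nm)^2$ constraints and coefficients in $\{0,\pm1\}$. Feasibility of a rational linear system can be decided in time polynomial in its encoding length (Khachiyan, 1979). □

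As in Ruan et al. (2022), $\mathcal O(nm)$ constraints suffice. In each group, list the pairs of positive probability in increasing order of probability, and keep the constraints between neighbours. Compare each pair of probability zero only with the first pair of the list, if there is one. These at most $|\mathcal I|\le nm$ constraints imply the rest by transitivity.

Taking $K=1$ gives the conditions for identical marginals. Taking one alternative per group makes $\boldsymbol\nu$ cancel and gives the conditions for unrestricted MDM. The proof also yields the following variant.

**Corollary 1. (Feasibility without strict monotonicity).** If strict monotonicity is removed from Assumption 1, then $\mathbf p_{\mathcal S}$ is feasible if and only if (3) alone has a solution.

*Proof.* Lemma 1 does not use strict monotonicity. In the proof of Theorem 1, strict monotonicity is used only to obtain (4), and (4) is used only to obtain strict monotonicity. □

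### 3.2 Comparison with the proof by convex optimization

The proof of Ruan et al. rests on the cited result (their Lemma 1) that the choice probabilities are the unique solution of

$$
\max\Big\{\sum_{i\in S}\Big(\nu_ix_i+\int_{1-x_i}^1F_{g(i)}^{-1}(t)\,dt\Big)\ \Big|\ \sum_{i\in S}x_i=1,\ \mathbf x\ge0\Big\}. \tag{6}
$$

It then applies the optimality conditions of (6), with a multiplier for each assortment and another for each pair in $\mathcal I$. In the construction given in the revised version, the positive probabilities are interpolated first. The two tails are then built separately, according to whether the probabilities $0$ and $1$ occur.

Here inequality (2) replaces both the reformulation and its optimality conditions. The extra multipliers and the tail cases disappear because (5) expresses the probability as a function of the threshold, whereas the optimality conditions use the inverse function. Many thresholds can give probability zero, so the inverse relation needs a slack variable there. In (5), these points simply lie on a flat part of $H_l$.

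The theorem is also covered if (6) is taken as the definition of the model. The case $|S|=1$ is trivial. For $|S|\ge2$, choose a finite $\lambda$ with $h_S(\lambda)=1$ and let $q_i$ be as in Lemma 1. On the simplex, the objective of (6) equals

$$
\lambda+\sum_{i\in S}\int_0^{x_i}\big(\nu_i+F_{g(i)}^{-1}(1-s)-\lambda\big)\,ds.
$$

Since $F_{g(i)}$ is continuous and $F_{g(i)}(\lambda-\nu_i)=1-q_i$, the $i$th integrand is positive on $(0,q_i)$ and negative on $(q_i,1)$. Hence $\mathbf x=\mathbf q$ is the unique maximizer, and the two definitions agree.

## References

- D. Fudenberg, R. Iijima, and T. Strzalecki. Stochastic choice and revealed perturbed utility. *Econometrica*, 83(6):2371–2409, 2015.
- L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.
- T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288, 1976.
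- L. Lin, L. Sun, and R. Wang. Optimal transport and risk measurement for order statistics. arXiv:2611.39372, 2026.
- I. Meilijson. Convex bounds for last passage percolation with dependent identically distributed weights. arXiv:2603.22541, 2026.
- I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3):671–677, 1979.
- V. K. Mishra, K. Natarajan, D. Padmanabhan, C.-P. Teo, and X. Li. On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6):1511–1531, 2014.
- K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3):453–469, 2009.
- Y. Ruan, X. Li, K. Murthy, and K. Natarajan. The limit of the marginal distribution model in consumer choice. Preprint, 2022. Revised version: A nonparametric approach with marginals for modeling consumer choice. *Management Science*, doi:10.1287/mnsc.2023.02287; arXiv:2208.06115.
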